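# A Short Convergence Proof for a Non-Monotone Trust Region Algorithm with Adjustable Radius

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the global convergence theorem of Lian and Hua for their non-monotone trust region algorithm. The objective is assumed to be differentiable and bounded below, with a gradient that is uniformly continuous on the initial level set. The model matrices are bounded, and the averaging weights stay away from one. The slopes along the directions that define the radius then tend to zero, and under an angle condition so do the gradients. The main step minimizes a function of one variable on an interval and requires no estimate of the model error.

**Keywords:** unconstrained optimization; trust region; non-monotone strategy; adjustable radius; global convergence.

## INTRODUCTION

Let $f:R^n\to R$ be differentiable, with gradient $g$. Our subject is the problem

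$$\min f(x),\quad x\in R^n. \tag{1}$$

At an iterate $x_k$, write $f_k=f(x_k)$ and $g_k=g(x_k)$. Given a symmetric matrix $B_k$ and a radius $\Delta>0$, a trust region method takes its trial step from the sub-problem

$$\min\ m_k(d)=f_k+g_k^Td+\tfrac12 d^TB_kd\quad\text{s.t.}\quad \|d\|\le\Delta, \tag{2}$$

where the norm is Euclidean. It then compares the decrease of $f$ with the predicted reduction $P_k(d)=m_k(0)-m_k(d)$.

Shi and Guo [2] compute the radius afresh at each iterate from a descent direction $q_k$. Ahookhosh and Amini [3] and Kamandi and Amini [4] combined adaptive radii with non-monotone acceptance tests.

Such tests go back to Grippo et al. [5], who compare the trial value with a maximum of recent values. Zhang and Hager [6] use an average instead. The version of Gu and Mo [7] sets

$$D_0=f_0,\qquad D_{k+1}=\eta_{k+1}D_k+(1-\eta_{k+1})f_{k+1}, \tag{3}$$

and accepts $d$ when the ratio $(D_k-f(x_k+d))/P_k(d)$ is at least $\mu$, that is, when

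$$f(x_k+d)+\mu P_k(d)\le D_k. \tag{4}$$

Lian and Hua [1] joined this test to the radius of Shi and Guo. Their main result, Theorems 6 and 7 of [1], rests on five lemmas, two of which are quoted from elsewhere. Its proof proceeds by contradiction, treats two subsequences separately, and introduces an auxiliary sub-problem. The analysis of the related method in [4] uses six lemmas and concludes with $\liminf\|g_k\|=0$.

The shortest comparable arguments we know come from complexity theory; see Curtis et al. [8] and the recent account of Rieussec and Bastin [9]. They show that small radii are accepted and then count the iterations with a large gradient. They concern monotone methods, and obtain acceptance from a Taylor bound on the model error for a Lipschitz gradient. The hypotheses of [1] provide only uniform continuity, and only on a set containing the level set. To adapt that route, one must both bound the model error and show that the trial segment stays where the bound is valid.

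Our simplification removes both tasks. We examine the gradient at a single point of the segment, a minimizer of $f(x_k+td)+\mu tP_k(d)$ over $0\le t\le1$. This point lies in the level set automatically. For small radii the derivative there is negative, which forces $t=1$ and gives (4).

The ingredients are classical. Minimizing a linearly tilted function is the device in the usual proof of Darboux's theorem, and is akin to the existence proof for Wolfe steps [10, Lemma 3.1]. Comparing with a step along $q_k$ is the Cauchy point argument in the form used in [2]. The final count follows the pattern of [8], and the use of the average as a decreasing merit function is familiar from [6, 7, 11]. Our contribution is the shortcut in Lemma 1 and the resulting proof.

Section 2 states the algorithm, Section 3 proves convergence, and Section 4 records some by-products.

## THE TRUST REGION ALGORITHM

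This section recalls the method of [1]. For a direction $q_k$ with $g_k^Tq_k<0$, put

$$a_k=-\frac{g_k^Tq_k}{\|q_k\|},\qquad s_k=-\frac{g_k^Tq_k}{q_k^TB_kq_k}. \tag{5}$$

Thus $0<a_k\le\|g_k\|$. The angle condition, needed only in Theorem 3, is

$$a_k\ge\tau\|g_k\|\quad\text{for all } k,\ \text{with a fixed }\tau\in(0,1]. \tag{6}$$

The trial steps are exact solutions of (2). To cover Remark 1 of [1], we also allow the variant in which they are feasible points satisfying

$$P_k(d)\ge\beta\|g_k\|\min\{\Delta,\|g_k\|/\|B_k\|\} \tag{7}$$

for a fixed $\beta\in(0,1)$. As the theorem concerns a limit, we run the method with zero tolerance and no iteration cap.

**Algorithm 1** (Lian and Hua)

**Input:** $x_0\in R^n$, a symmetric positive definite $B_0$, constants $\rho,\mu\in(0,1)$ and $\eta_{\max}\in[0,1)$. Set $D_0=f_0$.

**For** $k=0,1,2,\dots$

1. If $g_k=0$, stop. Otherwise choose $q_k$ with $g_k^Tq_k<0$.
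2. (Inner loop.) For $p=0,1,2,\dots$, compute a trial step with radius $\Delta=\rho^ps_k\|q_k\|$, until (4) holds. The very first trial, $k=p=0$, uses $\Delta=\|g_0\|$ instead. Call the accepted step and radius $d_k$ and $\Delta_k$.
3. Set $x_{k+1}=x_k+d_k$, choose $\eta_{k+1}\in[0,\eta_{\max}]$, and compute $D_{k+1}$ from (3).
4. Let $y_k=g_{k+1}-g_k$. If $d_k^Ty_k\le0$, keep $B_{k+1}=B_k$. Otherwise use the BFGS update
$$B_{k+1}=B_k+\frac{y_ky_k^T}{d_k^Ty_k}-\frac{B_kd_kd_k^TB_k}{d_k^TB_kd_k}.$$

As is well known, every $B_k$ is positive definite. Indeed, after an update,

$$z^TB_{k+1}z=(z-\theta d_k)^TB_k(z-\theta d_k)+\frac{(y_k^Tz)^2}{d_k^Ty_k},\qquad \theta=\frac{d_k^TB_kz}{d_k^TB_kd_k},$$

and the two nonnegative terms vanish together only for $z=0$.

## CONVERGENCE ANALYSIS

We make two assumptions.

**(H1)** $f$ is bounded below, and $g$ is uniformly continuous on $L=\{x: f(x)\le f_0\}$.

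**(H2)** There is $M>0$ with $\|B_k\|\le M$ for all $k$.

These follow from the hypotheses of [1], where $f$ is also twice continuously differentiable and $g$ is uniformly continuous on an open convex set containing $L$.

**Remark 1:** Every trial step satisfies

$$P_k(d)\ge\beta a_k\min\{\Delta,a_k/M\}>0, \tag{8}$$

where $\beta=\frac12$ for exact solutions. For these, put $r=\min\{\Delta,a_k/M\}$ and compare with the feasible point $rq_k/\|q_k\|$ to get $P_k(d)\ge a_kr-\frac12Mr^2\ge\frac12a_kr$. For steps satisfying (7), use $\|g_k\|\ge a_k$ and (H2).

**Lemma 1:** Assume (H1) and (H2). For each $\varepsilon>0$ there is $\delta\in(0,\varepsilon/M]$ such that, at every iteration with $a_k\ge\varepsilon$ and $f_k\le D_k\le f_0$, any trial step with radius $\Delta\le\delta$ is accepted.

**Proof.** By (H1), choose $\delta\in(0,\varepsilon/M]$ so that

$$\|g(y)-g(x)\|<(1-\mu)\beta\varepsilon\quad\text{whenever } x,y\in L,\ \|y-x\|\le\delta. \tag{9}$$

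Let $d$ be the trial step and $P=P_k(d)$. Then $P\ge\beta\varepsilon\Delta$ by (8), and $g_k^Td=-P-\frac12d^TB_kd\le-P$. Let $t_*$ minimize

$$h(t)=f(x_k+td)+\mu tP$$

on $[0,1]$, and put $y=x_k+t_*d$. Since $f(y)\le h(t_*)\le h(0)=f_k\le f_0$, both $x_k$ and $y$ lie in $L$. Hence (9) gives

$$h'(t_*)=(g(y)-g_k)^Td+g_k^Td+\mu P<(1-\mu)(\beta\varepsilon\Delta-P)\le0.$$

A minimizer on $[0,1]$ with negative derivative must be the right endpoint. So $h(1)\le h(0)=f_k\le D_k$, which is (4). ∎

**Theorem 2** (Theorem 6 of [1])**:** Under (H1) and (H2), every inner loop of Algorithm 1 terminates. Unless the algorithm stops at a stationary point, its iterates satisfy

$$\lim_{k\to\infty}-\frac{g_k^Tq_k}{\|q_k\|}=0.$$

**Proof.** Suppose that $f_k\le D_k\le f_0$, as is true for $k=0$, and that $g_k\neq0$. The trial radii tend to zero, so Lemma 1 with $\varepsilon=a_k$ shows that the inner loop terminates. Then $f_{k+1}\le D_k$ by (4), and $f_{k+1}\le D_{k+1}\le D_k$ by (3). By induction the algorithm is well defined, $D_k$ is nonincreasing, and $\inf f\le f_k\le D_k\le f_0$ throughout.

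Now fix $\varepsilon>0$, take $\delta$ from Lemma 1, and consider any $k\ge1$ with $a_k\ge\varepsilon$. By (5) and (H2), the first trial radius is $s_k\|q_k\|\ge a_k/M\ge\delta$. Only radii larger than $\delta$ can be rejected, so $\Delta_k\ge\rho\delta$. By (3), (4) and (8),

$$D_k-D_{k+1}=(1-\eta_{k+1})(D_k-f_{k+1})\ge(1-\eta_{\max})\,\mu\beta\rho\,\varepsilon\delta. \tag{10}$$

The right side is positive and independent of $k$, while the total decrease of $D_k$ is at most $f_0-\inf f$. Thus $a_k\ge\varepsilon$ for only finitely many $k$. ∎

**Theorem 3** (Theorem 7 of [1])**:** Under (H1), (H2) and the angle condition (6), Algorithm 1 stops at a stationary point or satisfies $\lim_{k\to\infty}\|g_k\|=0$.

**Proof.** If it does not stop, then $\|g_k\|\le a_k/\tau\to0$ by Theorem 2. ∎

## CONCLUDING REMARKS

The convergence theorem of [1] follows from the elementary bound (8), one lemma and a count. The same lemma serves both to terminate the inner loop and to bound the accepted radius from below.

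The proof is also quantitative. Under (H1) and (H2), summing (10) gives

$$\#\{k: a_k\ge\varepsilon\}\le1+\frac{f_0-\inf f}{(1-\eta_{\max})\,\mu\beta\rho\,\varepsilon\delta}.$$

If $g$ has Lipschitz constant $\Lambda>0$ on $L$, we may take $\delta=\varepsilon\min\{1/M,(1-\mu)\beta/(2\Lambda)\}$. With (6), at most $O(\varepsilon^{-2})$ outer iterations then have $\|g_k\|\ge\varepsilon$.

Finally, the argument covers two variants described in the text of [1] but not used in its algorithm.

1. If $p$ starts at $1$, the first radius in the count is at least $\rho\delta$, so (10) is unchanged.
2. Let the $B_k$ be arbitrary symmetric matrices satisfying (H2), where we may assume $M\ge1$. Define $s_k$ using $\hat B_k=B_k+iI$, with $i$ the least nonnegative integer for which $q_k^T\hat B_kq_k>0$. Then $q_k^T\hat B_kq_k\le M\|q_k\|^2$, by (H2) if $i=0$ and by minimality if $i\ge1$. Hence $s_k\|q_k\|\ge a_k/M$ still holds. In Lemma 1 we now have $g_k^Td\le-P+\frac12M\delta\Delta$. It suffices to choose $\delta$ so that (9) holds with $\frac12M\delta$ added to its left side.
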